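# Trapping and escape for Glauber dynamics in the sparse two-community stochastic block model

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask how far the posterior of the sparse two-community stochastic block model can be cooled before Glauber dynamics needs a good initial state. Let $d$ be the average degree and $\kappa$ the signal-to-noise ratio, and raise the posterior to a power $\beta$. For all assortative parameters with $\kappa$ above an absolute constant and all $\beta\ge50\log\kappa/\sqrt\kappa$, a range that contains the posterior itself, an almost uninformative labeling traps every local Markov chain with this stationary law for exponential time, even when global sign flips are allowed. Hence the defect cannot be removed from the weak Poincaré inequality behind a recent polynomial-time sampler.

Conversely, put $\beta_*=\log\kappa/(4\gamma_*\sqrt\kappa)$, where $\gamma_*\approx0.3513$ is the friendly-bisection constant. If $\kappa$ is large, $d\ge C\kappa^2$ and $C/\kappa\le\beta\le(1-\varepsilon)\beta_*$, then Glauber dynamics recovers most labels in $O(n^2)$ steps from every initial state. If also $d\le e^{c\beta\kappa}$, it mixes in polynomial time up to global sign. Under the computer-checked numerical hypothesis of Minzer, Sah, and Sawhney, trapping begins at $(1+\varepsilon)\beta_*$, so the leading constant is sharp.

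**Contents**

1. Introduction
2. Margins in the sparse graph
3. Trapping
4. Escape from the uninformative region
5. A Poincaré inequality without defect

Appendix A. An attainable margin

## 1 Introduction

A posterior on two communities has two modes, which differ by the names of the communities. Single-site dynamics cannot pass quickly between them, but a random global sign removes this obstacle at no cost. We study whether any other obstacle remains when the signal is strong.

Fix $a>b>0$. Let $X\in\{-1,1\}^n$ be uniform. Given $X$, join each pair independently, with probability $a/n$ if its labels agree and $b/n$ otherwise. Call the graph $G$ and set

$$d=\frac{a+b}2,\qquad \theta=\frac{a-b}{a+b},\qquad \kappa=d\theta^2,\qquad m(s)=\frac{\langle s,X\rangle}n .$$

The tempered posterior is

$$\nu_\beta(s)\propto\exp\Big\{\beta J_n\sum_{ij\in E(G)}s_is_j-\frac{\beta\tau_n}2\Big(\sum_is_i\Big)^2\Big\},\qquad J_n=\frac12\log\frac{a(n-b)}{b(n-a)},\quad \tau_n=\frac12\log\frac{n-b}{n-a}.$$

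Thus $\nu_1$ is the law of $X$ given $G$. Let $R_\beta$ be the kernel that resamples one uniformly chosen spin from its conditional law and then applies a fair global sign.

The paper [SBM26] samples $\nu_1$ in polynomial time when $\kappa$ exceeds an absolute constant. At small contrast it builds a sample at some $t\asymp\kappa^{-1/2}$ by a separate algorithm, and cools this sample with the kernels $R_\beta$. The key estimate, its Proposition 6.1, is

$$\operatorname{Var}_{\nu_\beta}f\le A_n\,\mathcal E_{\nu_\beta,R_\beta}(f,f)+b_{n,\beta}\operatorname{osc}(f)^2\qquad(f\text{ even},\ t\le\beta\le1),\tag{1.1}$$

where $\mathcal E$ is the Dirichlet form, $A_n$ is polynomial, and the defect $b_{n,\beta}$ is small on average. If the defect could be dropped, one could run $R_1$ from any state, with no initialization and no cooling. We locate the temperature at which this improvement becomes impossible.

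### 1.1 Main results

Let $\Phi$ be the standard normal distribution function. Let $\gamma_*=0.3513\ldots$ be the zero of the strictly decreasing function

$$S(\gamma)=\log2+\sup_{y\in\mathbb R}\{-y^2/2+\log\Phi(y-\gamma)\},$$

and define

$$\beta_*=\frac{\log\kappa}{4\gamma_*\sqrt\kappa}.$$

We write (N) for Assumption 1.5 of [MSS24]. It concerns the maxima of an explicit function of three real variables and is checked there by computer, partly in floating-point arithmetic. Only the last sentence of Theorem 1.1 uses (N).

Put $d_\pm(s,s')=\min\{d_H(s,s'),d_H(s,-s')\}$, where $d_H$ is Hamming distance. A Markov chain is *$k$-local* if each step moves it by at most $k$ in $d_\pm$. For example, $R_\beta$ is $1$-local. "With high probability" refers to $(X,G)$ as $n\to\infty$ with all parameters fixed.

**Theorem 1.1.** *There are absolute constants $C,c>0$ such that the following holds for every $a>b>0$ with $\kappa\ge C$. With high probability there is a labeling $z$ such that, for every $\beta\ge50\log\kappa/\sqrt\kappa$, in particular for $\beta=1$, every $(cn/\sqrt\kappa)$-local chain $(s_t)$ with stationary law $\nu_\beta$ satisfies*

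$$\mathbb P_z\big\{|m(s_t)|\le\kappa^{-1/2}\text{ for all }t\le e^{cn/\sqrt\kappa}\big\}\ge1-e^{-cn/\sqrt\kappa}.$$

*Throughout this time, the law of $s_t$ has total variation distance $1-o(1)$ from $\nu_\beta$. If (N) holds, then for every $\varepsilon>0$ the same conclusions hold for all $\beta\ge(1+\varepsilon)\beta_*$, with $C,c$ depending on $\varepsilon$.*

**Theorem 1.2.** *There is an absolute $c>0$, and for every $\varepsilon\in(0,1)$ there is $C=C(\varepsilon)$, with the following property. Suppose*

$$\kappa\ge C,\qquad d\ge C\kappa^2,\qquad C/\kappa\le\beta\le(1-\varepsilon)\beta_*.\tag{1.2}$$

*Then, for some $K$ independent of $n$, the following hold with high probability.*

*(i) From every initial state and for every $T\ge1$, the chain $R_\beta$ satisfies*

$$\frac1T\sum_{t<T}\mathbb P\{d_\pm(s_t,X)\ge e^{-c\beta\kappa}n\}\le K\Big(\frac{n^2}T+\frac1n\Big).$$

*(ii) If also $d\le e^{c\beta\kappa}$, then $R_\beta$ has spectral gap at least $n^{-K}$ and mixing time at most $n^K$.*

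For example, take $\kappa$ large and $\kappa^3\le d\le e^{\kappa^{1/3}}$. Then (1.1) holds with zero defect and some polynomial $A_n$ for each $\beta\in[t,(1-\varepsilon)\beta_*]$. No such inequality holds beyond a constant multiple of $\beta_*$, or beyond $(1+\varepsilon)\beta_*$ under (N). The condition $d\ge C\kappa^2$ in Theorem 1.2 is necessary up to a factor of order $\log\kappa$; see Remark 3.3.

The trapping argument also applies to $\mathbb Z_2$ synchronization. There one observes $Y=\lambda XX^{\mathsf T}/n+Z$, where $Z$ is a GOE matrix with off-diagonal variance $1/n$, and the posterior is proportional to $e^{\lambda s^{\mathsf T}Ys/2}$. For large $\lambda$, Paliy and Sohn [PS26] prove rapid equilibration within a phase from every state of overlap at least $C/\lambda$. They ask whether this scale is optimal, and we show that it is.

**Corollary 1.3.** *There is an absolute $c>0$ such that, for every sufficiently large fixed $\lambda$, the following holds with high probability. From some state of overlap at least $c/\lambda$, Glauber dynamics for the $\mathbb Z_2$ synchronization posterior keeps $|m|\le1/\lambda$ for $e^{cn}$ steps, with probability $1-o(1)$.*

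These lower bounds concern worst-case initial states. They make no claim about a random initial state or about general sampling algorithms.

### 1.2 Related work

Liu, Mohanty, Raghavendra, Rajaraman, and Wu [LMR+24] prove weak recovery from every initial state for Glauber dynamics on a rescaled block-model posterior. Their argument uses rapid mixing of the noise model [LMRW24], which confines it to $\beta=O(\kappa^{-1/2})$ in our notation. For Gaussian noise, high-temperature results include the limiting overlap [RW25] and polynomial mixing up to sign [BCR26]. Theorem 1.2 reaches noise interactions of strength proportional to $\log\kappa$ and uses no mixing estimate for the noise model. Its time-averaging step comes from [LMR+24]. Slow mixing for a different objective, the modularity of a block model, is proved in [BGH+26].

A *gapped state* of a spin glass is one in which every spin agrees with its local field by a fixed margin. The largest margin was predicted by Treves and Amit [TA88]. It was determined, with numerical input, by Minzer, Sah, and Sawhney [MSS24] and, allowing $o(n)$ exceptions, by Dandi, Gamarnik, and Zdeborová [DGZ23]. The latter paper also compares sparse and dense models by Lindeberg's method. Sellke [Sel25] used gapped states to prove exponentially slow mixing of the Sherrington–Kirkpatrick model at very low temperature, and Lemma 3.1 follows his idea. The new ingredients here are a comparison accurate enough to withstand a planted signal of strength $\sqrt\kappa$, and a converse with the same leading constant.

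Section 5 uses exchanges of disagreement components [Hou01, GS26] and the witness count of [SBM26, §7]. We apply them to arbitrary functions of small Dirichlet form, whereas [SBM26] applies them to equilibrium samples. Randomizing a canonical path to keep a linear statistic balanced is in the spirit of Morris and Sinclair [MS04].

### 1.3 Proof overview

Put $\lambda=\sqrt\kappa$. After scaling, $\nu_\beta$ is a spin glass at inverse temperature $B\approx\beta\lambda$ with a rank-one signal of strength $\lambda$.

**Trapping.** Start from an uninformative labeling whose margins are about $\gamma$ or more. Each flipped spin costs about $2B\gamma$ in log weight. The signal cannot repay this cost until order $n/\lambda$ spins have flipped, and at that distance the entropy per flipped spin is about $\log\lambda$. So there is a barrier when $2B\gamma>\log\lambda$.

**Escape.** Every uninformative labeling has a positive fraction of spins with margin at most about $\gamma_*$. Unless these spins are already unstable, they make the average conditional variance $\chi$ at least of order $e^{-2B\gamma_*}$. An integration by parts shows that the dynamics cannot remain where $\lambda\chi$ is much larger than $B+1/B$. Up to logarithmic factors in this comparison, escape therefore occurs when $2B\gamma_*<\log\lambda$.

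**Mixing.** A slow even eigenfunction would produce two nearly stationary laws with disjoint supports. Both concentrate near $\pm X$. Samples from them disagree only on small components, and exchanging these components gives a contradiction.

### 1.4 Notation and external inputs

Let $A$ be the adjacency matrix, put $q_n=\tau_n/J_n$, and define

$$Y=\frac{A-q_n(\mathbf 1\mathbf 1^{\mathsf T}-I)}{\sqrt d},\qquad W=\frac{A-\mathbb E[A\mid X]}{\sqrt d},\qquad B=\beta J_n\sqrt d,\qquad H(s)=\tfrac12s^{\mathsf T}Ys .$$

Then $\nu_\beta\propto e^{BH}$ and $B\ge\beta\lambda$. With $\lambda'=(d-nq_n)/\sqrt d$,

$$Y=W+\frac\lambda n(XX^{\mathsf T}-I)+\frac{\lambda'}n(\mathbf 1\mathbf 1^{\mathsf T}-I).\tag{1.3}$$

We have $\lambda'\to\sqrt d\,(1-\theta/\operatorname{arctanh}\theta)$. Since $1+\theta^2/3<\theta^{-1}\operatorname{arctanh}\theta<1/(1-\theta^2)$, for large $n$

$$\theta\lambda/4\le\lambda'\le\theta\lambda=\kappa/\sqrt d.\tag{1.4}$$

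Given $X$, the entries $W_{ij}$ with $i<j$ are independent and centered. They are bounded by $d^{-1/2}\le1/\lambda$ and have variances $(1\pm\theta+o(1))/n$.

The *margin* of site $i$ is $g_i(s)=s_i(Ys)_i$. Write $s_U$ for the vector equal to $s$ on $U$ and zero elsewhere, $s^U=s-2s_U$, and $s^i=s^{\{i\}}$. Then

$$H(s)-H(s^U)=2\sum_{i\in U}g_i(s)-2s_U^{\mathsf T}Ys_U.\tag{1.5}$$

We abbreviate $\nu=\nu_\beta$ and write $\nu[f]$ for expectation. Let $\partial_if$ be half the difference between the values of $f$ at $s_i=1$ and at $s_i=-1$. The conditional mean and variance of $s_i$ are $\bar s_i=\tanh(B(Ys)_i)$ and $v_i=1-\bar s_i^2$. Set

$$\mathcal D(f)=\sum_i\nu[v_i(\partial_if)^2]=\sum_{\{s,s^i\}}\frac{\nu(s)\nu(s^i)}{\nu(s)+\nu(s^i)}\big(f(s)-f(s^i)\big)^2 .$$

On even functions, the Dirichlet form of $R_\beta$ is $\mathcal D/n$.

Our spectral input is the following case of [LLV17, Theorem 2.1]. Suppose the edges are independent, with largest probability $a/n$. With high probability, every graph $A'$ of maximum degree at most $2d$ obtained by deleting the edges at a set of at most $10n/a$ vertices satisfies $\|A'-\mathbb EA\|\le C\sqrt d$.

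**Lemma 1.4.** *There are absolute $C_0\ge1$ and $c_1\in(0,1/4)$ such that, for sufficiently large $\kappa$, the following hold with high probability. All degrees are at most $\log n$, and those exceeding $2d$ sum to at most $e^{-d/3}n/2$. For all $x,y\in[-1,1]^n$,*

$$|x^{\mathsf T}Wy|\le C_0\|x\|_2\|y\|_2+e^{-d/3}n.\tag{1.6}$$

*The atypical set $\mathcal A=\{i:X_i(WX)_i<-\lambda/8\}$ has at most $2e^{-c_1\kappa}n$ elements.*

*Proof.* The maximum-degree bound is standard. The empirical degree law converges, together with its mean, to $\mathrm{Poi}(d)$, so the Poisson tail bound gives the second assertion. Delete the edges at vertices of degree above $2d$ and apply [LLV17] conditionally on $X$. The deleted entries contribute the last term of (1.6).

For any fixed set $U$, Bernstein's inequality gives

$$\mathbb P\Big\{\sum_{j\notin U}X_iX_jW_{ij}<-\lambda/16\ \Big|\ X\Big\}\le e^{-c_1\kappa}.\tag{1.7}$$

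This bounds the conditional mean of $|\mathcal A|$. Its conditional variance is $O(n)$ by the Efron–Stein inequality. □

A *dense matrix* is a symmetric zero-diagonal $Z$ whose entries above the diagonal are independent and either all $N(0,1/n)$ or all uniform on $\pm n^{-1/2}$. Call $\gamma\in(0,1]$ *attainable* if, for one of these two ensembles,

$$\min_s\frac1n\sum_i\big(\gamma-s_i(Zs)_i\big)_+\longrightarrow0\quad\text{in probability}.$$

Lemma A.1 proves that some $\gamma_0>0.009$ is attainable.

Under (N), Theorem 1.3 of [MSS24] states the following for each $\gamma<\gamma_*$. With high probability, $G(n,1/2)$ has an equipartition in which every vertex has at least $\gamma\sqrt n/2$ more neighbors on its own side than on the other. (Their constant $\gamma_{\rm crit}$ equals $\gamma_*/\sqrt2$.) Coding edges and nonedges by $\pm n^{-1/2}$ shows that, under (N), every $\gamma\in(0,\gamma_*)$ is attainable.

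## 2 Margins in the sparse graph

### 2.1 A comparison with dense matrices

The trap can tolerate a total margin deficit of only order $n/\lambda$. We therefore need to compare models under a steep penalty. For $L,R\ge1$, let $\psi(x)=(L/R)\log(1+e^{Rx})$. It satisfies

$$Lx_+\le\psi(x)\le\min\{Lx_++L/R,\ Le^{Rx}\},\qquad0<\psi'\le L,\qquad0<\psi''\le R\psi',\qquad|\psi'''|\le R\psi''.$$

Condition on $X$. Fix a nonempty $\Sigma\subseteq\{-1,1\}^n$ and real thresholds $w_i(s)$, both allowed to depend on $X$. For a symmetric matrix $U$ and $u\in\mathbb R$, put

$$\Psi(U,u)=\log\sum_{s\in\Sigma}\exp\Big\{-\sum_i\psi\big(w_i(s)+u-s_i(Us)_i\big)\Big\}.$$

**Lemma 2.1.** *There is an absolute $K_0$ such that, if $\alpha=K_0\big(\theta+(L+R)/\sqrt d\big)\le1/2$, then every dense matrix $Z$ satisfies*

$$\mathbb E\Psi(\sqrt{1-\alpha}\,Z,R\alpha)-o(n)\le\mathbb E\Psi(W,0)\le\mathbb E\Psi(\sqrt{1+\alpha}\,Z,-R\alpha)+o(n).$$

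*Moreover $\operatorname{Var}\Psi(W,0)=O(n)$. These estimates are uniform in $X$.*

*Proof.* Put $\alpha_0=\alpha/K_0$. Fix $u$, a pair $ij$, and all other entries of $U$. Let $h(x)$ be the value of $\Psi$ when $U_{ij}=U_{ji}=x$, and let $\langle\cdot\rangle_x$ be the corresponding Gibbs average on $\Sigma$. Write $\psi_i',\psi_i''$ for the derivatives at the $i$th argument. With $P_x=\psi_i'+\psi_j'$ and $Q_x=\psi_i''+\psi_j''$,

$$h''(x)=\operatorname{Var}_x(s_is_jP_x)-\langle Q_x\rangle_x .$$

Let $V=\operatorname{Var}_0(s_is_jP_0)$ and $p=\langle P_0\rangle_0$, so that $0\le\langle Q_0\rangle_0\le Rp$.

Suppose $|x|\le d^{-1/2}$. The ratios of the Gibbs probabilities at $x$ and at $0$ lie between $e^{-4\alpha_0}$ and $e^{4\alpha_0}$. The ratios $P_x/P_0$ and $Q_x/Q_0$ lie between $e^{-R|x|}$ and $e^{R|x|}$. Since $P_0\le2L$,

$$\langle(P_x-P_0)^2\rangle_0\le8R^2Lp/d\le8\alpha_0^2Rp .$$

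By Cauchy–Schwarz, $|\operatorname{Var}_0(s_is_jP_x)-V|\le\alpha_0V+16\alpha_0Rp$. It follows that $|h''(x)-h''(0)|\le C\alpha_0(V+Rp)$ with $C$ absolute. For $K_0$ large enough, Taylor's formula gives

$$\big|2n\big(\mathbb Eh(W_{ij})-h(0)\big)-h''(0)\big|\le\alpha(V+Rp)+o(1).$$

The third derivative of $h$ is bounded in terms of $L$ and $R$, so

$$2n\big(\mathbb Eh(\sqrt{1\pm\alpha}\,Z_{ij})-h(0)\big)=(1\pm\alpha)h''(0)+o(1).$$

The change of variance absorbs the error $\alpha V$. Thus both $\mathbb Eh(W_{ij})-\mathbb Eh(\sqrt{1-\alpha}Z_{ij})$ and $\mathbb Eh(\sqrt{1+\alpha}Z_{ij})-\mathbb Eh(W_{ij})$ are at least $-(\alpha Rp+o(1))/n$.

Now let each entry of $U_y$ independently equal $W_{ij}$ with probability $y$ and $\sqrt{1-\alpha}Z_{ij}$ otherwise. Differentiate $\mathbb E\Psi(U_y,R\alpha(1-y))$ in $y$. Evaluating $p$ at the actual entry rather than at zero changes its expectation by $o(1)$. The change of entries therefore contributes at least $-\alpha R\sum_i\mathbb E\langle\psi_i'\rangle-o(n)$. The change of shift contributes exactly $\alpha R\sum_i\mathbb E\langle\psi_i'\rangle$. Integration proves the first inequality.

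For the second, interpolate in the same way from $(W,0)$ to $(\sqrt{1+\alpha}Z,-R\alpha)$. Finally, $|h'|\le2L$, so the Efron–Stein inequality gives the variance bound. □

### 2.2 Existence and nonexistence of gapped labelings

**Proposition 2.2.** *Let $\gamma$ be attainable and $\zeta\in(0,1)$. If $\kappa\ge C(\zeta)$, then with high probability there is a labeling $z$ with $|m(z)|\le n^{-1/3}$ and*

$$\sum_i\big(\gamma-\zeta-g_i(z)\big)_+\le\frac{\zeta^2n}{32\lambda}.\tag{2.1}$$

*Proof.* First suppose $\theta\le(\log\kappa)^{-2}$. In Lemma 2.1 take

$$L=64\lambda/\zeta^2,\qquad R=(4/\zeta)\log L,\qquad w_i=\gamma-\zeta/2,\qquad\Sigma=\{s:|\langle s,X\rangle|,|\langle s,\mathbf 1\rangle|\le n^{2/3}\}.$$

Since $\lambda/\sqrt d=\theta$, we have $\alpha=O_\zeta(\theta)$. Hence $(R+1)\alpha\le\zeta/4$ for large $\kappa$.

Choose $s$ uniformly among the minimizers in the definition of attainability. The law of $Z$ is invariant under conjugation by diagonal sign matrices. So $s$ is uniform on the cube and lies in $\Sigma$ with high probability. Its $i$th penalty in $\Psi(\sqrt{1-\alpha}Z,R\alpha)$ is at most

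$$\psi(-\zeta/4)+L\big(\gamma-s_i(Zs)_i\big)_+\le1+L\big(\gamma-s_i(Zs)_i\big)_+ .$$

This value of $\Psi$ is thus at least $-n-o(n)$ with high probability. The same holds in expectation, because $\Psi/n$ is bounded in $L^2$.

By Lemma 2.1, $\Psi(W,0)\ge-n-o(n)$ with high probability. Some $z\in\Sigma$ then has total penalty at most $(1+\log2+o(1))n\le2n$. On $\Sigma$, (1.3) gives $\|Yz-Wz\|_\infty=o(1)$. The bound $\psi(x)\ge Lx_+$ now yields (2.1).

Next suppose $\theta>(\log\kappa)^{-2}$, and take $z=\mathbf 1$. With high probability $|m(z)|\le n^{-1/3}$. Here $g_i(z)=\lambda'+(\deg i-d)/\sqrt d+o(1)$. The variable $\xi=(\mathrm{Poi}(d)-d)/\sqrt d$ satisfies $\mathbb Ee^{-u\xi}\le e^{u^2/2}$ for $u\ge0$. By the law of large numbers for degrees, the left side of (2.1) divided by $n$ is at most

$$\mathbb E(1-\lambda'-\xi)_++o(1)\le e^{1/2-\lambda'}+o(1).$$

By (1.4), $\lambda'\ge\lambda/(4\log^2\kappa)$, which is enough for large $\kappa$. □

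**Proposition 2.3.** *For every $\zeta\in(0,1)$ there are $\delta\in(0,1/8]$ and $C$ with the following property. If $\kappa\ge C$ and $d\ge C\kappa^2$, then with high probability every $s$ with $|m(s)|\le1/2$ has at least $\delta n$ sites with $g_i(s)\le\gamma_*+\zeta$.*

*Proof.* By (1.3) and (1.4), for large $C$,

$$|g_i(s)-s_i(Ws)_i-\lambda m(s)s_iX_i|\le\zeta/2.\tag{2.2}$$

Put $K_1=4C_0+1$ and first suppose $\lambda|m(s)|\ge K_1$. At least $n/4$ sites have $m(s)s_iX_i=-|m(s)|$. By (1.6), at most $n/8$ sites have $|(Ws)_i|>4C_0$. So at least $n/8$ sites have negative margin.

For the remaining labelings, use Lemma 2.1 with Gaussian $Z$ and

$$\Sigma=\{s:\lambda|m(s)|<K_1\},\qquad w_i(s)=\gamma_*+\zeta/2-\lambda m(s)s_iX_i .$$

Put $\gamma=\gamma_*+\zeta/4$ and $\eta=-S(\gamma)/4>0$. Choose $L=L(\zeta)$ so large that

$$\log2+\sup_y\big\{-y^2/2+\log(\Phi(y-\gamma)+1/L)\big\}\le-3\eta,\tag{2.3}$$

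and take $R=\max\{1,L/\eta\}$. The thresholds have average $\gamma_*+\zeta/2-\lambda m(s)^2$, and $\lambda m(s)^2\le K_1^2/\lambda$. For large $C$, the numbers $w_i'=(w_i(s)-R\alpha)/\sqrt{1+\alpha}$ therefore have average at least $\gamma$.

Give $Z$ independent $N(0,2/n)$ diagonal entries. This changes $\mathbb E\Psi$ by $O(\sqrt n)$. For fixed $s$, the vector $(s_i(Zs)_i)_i$ now has the law of $(\xi_i+y)_i$, with independent $\xi_i\sim N(0,1)$ and $y\sim N(0,1/n)$. The function $\Phi_L(x)=\mathbb Ee^{-L(-x-\xi_1)_+}$ is increasing and at most $\Phi(x)+1/L$. It is log-concave by Prékopa's theorem. Hence

$$\mathbb Ee^{\Psi(\sqrt{1+\alpha}Z,-R\alpha)}\le\sum_{s\in\Sigma}\mathbb E\prod_i\Phi_L(y-w_i')\le2^n\,\mathbb E\,\Phi_L(y-\gamma)^n\le e^{-3\eta n+o(n)}.$$

Jensen's inequality and Lemma 2.1 give $\Psi(W,0)\le-2\eta n$ with high probability. Every $s\in\Sigma$ then has total penalty at least $2\eta n$, and so

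$$\sum_i\big(w_i(s)-s_i(Ws)_i\big)_+\ge\eta n/L .$$

If $k$ terms are positive, (1.6) bounds this sum by $(K_1+1)k+C_0\sqrt{kn}+e^{-d/3}n$. Thus $k\ge\delta(\zeta)n$. By (2.2), these $k$ sites have margin at most $\gamma_*+\zeta$. □

## 3 Trapping

**Lemma 3.1.** *Let $Y$ be any symmetric zero-diagonal matrix, with $H$ and $g_i$ defined as in §1.4. Suppose that*

$$\sum_i(\gamma-\zeta-g_i(z))_+\le\zeta\rho n/2,\qquad|x^{\mathsf T}Yx|\le\zeta\rho n/2\tag{3.1}$$

*for all $x\in\{-1,0,1\}^n$ with at most $\rho n$ nonzero entries. Then every $s$ in the shell $\mathcal S=\{\rho n/2\le d_\pm(s,z)\le\rho n\}$ satisfies*

$$H(z)-H(s)\ge2(\gamma-3\zeta)\,d_\pm(s,z).$$

*Proof.* Since $H$ is even, we may take $s=z^U$ with $k=|U|\in[\rho n/2,\rho n]$. Both error terms in (3.1) are at most $\zeta k$. Now apply (1.5). □

**Proposition 3.2.** *Let $\gamma$ be attainable and $\varepsilon\in(0,1)$. The conclusions of Theorem 1.1 hold for all $\beta\ge(1+\varepsilon)\log\kappa/(4\gamma\sqrt\kappa)$, with $C,c$ depending only on $\gamma$ and $\varepsilon$.*

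*Proof.* Put $\zeta=\varepsilon\gamma/20$ and $\rho=\zeta/(16\lambda)$. Proposition 2.2 supplies $z$ satisfying the first condition in (3.1).

For the second condition, the last two terms of (1.3) contribute at most $2\lambda\rho^2n+O(1)=\zeta\rho n/8+O(1)$. The sum $\sum_{i<j}x_ix_jW_{ij}$ has variance at most $\rho^2n$ and summands bounded by $1/\lambda$. Bernstein's inequality gives

$$\mathbb P\{|x^{\mathsf T}Wx|>\zeta\rho n/4\}\le2e^{-\zeta\lambda\rho n/14}.$$

There are at most $(2e/\rho)^{\rho n}$ vectors $x$. For large $\lambda$, a union bound proves (3.1) with high probability. This event does not involve $\beta$.

We have $B\ge\beta\lambda\ge(1+\varepsilon)\log\lambda/(2\gamma)$. For large $\lambda$ it follows that

$$2B(\gamma-3\zeta)\ge(1+\varepsilon/2)\log\lambda\ge\log(2e/\rho)+1.$$

At most $2(2e/\rho)^k$ labelings lie at distance $k\ge\rho n/2$ from $\pm z$. Lemma 3.1 therefore gives $\nu(\mathcal S)\le4e^{-\rho n/2}\nu(z)$. For any kernel $P$ preserving $\nu$,

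$$P^t(z,\mathcal S)\le\nu(\mathcal S)/\nu(z).\tag{3.2}$$

A $(\rho n/2)$-local chain cannot leave $\{d_\pm(s,z)<\rho n/2\}$ without visiting $\mathcal S$. Inside this set, $|m|\le\rho+o(1)\le1/\lambda$. A union bound over $t\le e^{\rho n/5}$ proves the trapping estimate with $c=\zeta/80$.

For the total variation statement we use the likelihood bound of [SBM26, §6]. Let $L_s$ be the likelihood of the labeling $s$, and put $k=d_H(s,X)$. For every $\beta\ge1/\lambda$,

$$\nu_\beta(s)\le\min\{1,(L_s/L_X)^\beta\}\le(L_s/L_X)^{1/\lambda}.$$

Each of the $k(n-k)$ altered pairs has Hellinger affinity at most $e^{-\kappa/(2n)}$. By Jensen's inequality, the right side has mean at most $e^{-\lambda k(n-k)/n}$. Hence

$$\mathbb E\sup_{\beta\ge1/\lambda}\nu_\beta\{|m|\le1/2\}\le2^ne^{-3\lambda n/16}=o(1).\qquad\square$$

*Proof of Theorem 1.1.* Apply Proposition 3.2 with $\varepsilon=1/2$ and the margin $\gamma_0>0.009$ of Lemma A.1. Under (N), apply it with $\gamma$ close to $\gamma_*$ and a smaller $\varepsilon$. □

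**Remark 3.3.** Suppose $d\le\kappa^2/(100\log\kappa)$. Then $\lambda'\ge\frac52\sqrt{\log\kappa}$. For large $\kappa$, the second case of Proposition 2.2 gives $\mathbb E(1-\lambda'-\xi)_+\le e^{-(\lambda'-1)^2/2}\le1/\kappa$. So $z=\mathbf 1$ satisfies (2.1) with $\gamma=1$, and the proof above traps the chain for all $\beta\ge(1+\varepsilon)\gamma_*\beta_*$. Since $\gamma_*<1$, Theorem 1.2 does not extend to these degrees.

*Proof of Corollary 1.3.* Discard the diagonal of $Y$. Take $B=\lambda$, $\gamma=\gamma_0$, $\zeta=\gamma/20$ and $\rho=\zeta/(16\lambda)$. The minimizer $z$ from Lemma A.1 is independent of $X$, so $m(z)=o(1)$. Conditions (3.1) hold as before, with a Gaussian tail bound in place of Bernstein's inequality.

Since $\|Z\|\le2+o(1)$, we have $\|Yz\|_2^2\le5n$. Thus at least $n/8$ sites have $z_i\ne X_i$ and $|g_i(z)|\le4$. Flip $\lfloor\gamma\rho n/32\rfloor$ of them to obtain $z'$. Then $m(z')=\gamma\rho/16+o(1)$, and (1.5) gives $H(z)-H(z')\le(\gamma/4+\zeta)\rho n$.

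By Lemma 3.1, $H(z')-H(s)\ge\gamma\rho n/2$ on $\mathcal S$. For large $\lambda$ this gives

$$\nu(\mathcal S)/\nu(z')\le2(e/\rho)^{\rho n}e^{-\lambda\gamma\rho n/2}\le e^{-\lambda\gamma\rho n/4}.$$

The product $\lambda\rho$ is an absolute constant. Apply (3.2) from $z'$. □

## 4 Escape from the uninformative region

In this section and the next we assume (1.2) and work on the event of Lemma 1.4. For large $C$ and $n$ we then have

$$\beta\le1,\qquad\lambda'\le1/2,\qquad\beta\lambda\le B\le(1+\theta^2)\beta\lambda\le\sqrt d/4 .$$

### 4.1 Two inequalities for the Dirichlet form

Define

$$u_\Gamma(s)=\frac1n|\{i:g_i(s)\le-\Gamma\}|,\qquad\chi(s)=\frac1n\sum_iv_i(s).$$

The first quantity counts spins that oppose their fields. The second measures how many spins fluctuate. Neither can be large under a law $f^2\nu$ with small $\mathcal D(f)$.

**Lemma 4.1.** *For every $f$ and every $\Gamma>0$,*

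$$\nu[f^2u_\Gamma]\le2e^{-2B\Gamma}\nu[f^2]+4\mathcal D(f)/n .$$

*Proof.* If $g_i(s)\le-\Gamma$, then $\nu(s)\le e^{-2B\Gamma}\nu(s^i)$. Also, $\nu(s)$ is at most twice the coefficient of the pair $\{s,s^i\}$ in $\mathcal D$. Multiply the inequality $f(s)^2\le2f(s^i)^2+2(f(s)-f(s^i))^2$ by $\nu(s)$, and sum over these $s$ and $i$. □

**Lemma 4.2.** *There is an absolute $C_1$ such that, with $\omega=C_1(1+B^2)/(B\lambda)$, every $f$ satisfies*

$$\nu[f^2\chi^2]\le3\omega^2\nu[f^2]+\frac{12}{B\lambda}\mathcal D(f).$$

*Proof.* Let $N=\sum_iX_i(s_i-\bar s_i)$. We use the identities

$$\nu[(s_i-\bar s_i)h]=\nu[v_i\partial_ih],\qquad\partial_i(f^2N)=f(s)^2\partial_iN+N(s^i)\partial_i(f^2).$$

They give

$$\nu[f^2N^2]=\nu\Big[f^2\sum_iX_iv_i\partial_iN\Big]+\sum_i\nu\big[X_iv_iN(s^i)\partial_i(f^2)\big].\tag{4.1}$$

Since $|N(s^i)|\le\min\{2n,|N(s)|+2|\partial_iN|\}$,

$$\begin{aligned}|N(s^i)\partial_i(f^2)|&\le|\partial_if|\,\big(2|fN|+4|f\partial_iN|\big)+4n(\partial_if)^2\\&\le\frac{f^2N^2+4f^2(\partial_iN)^2}n+6n(\partial_if)^2 .\end{aligned}$$

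Moreover $|\partial_iN|\le1+B\sum_j|Y_{ij}|=O(\log n)$. Substitute these bounds in (4.1). The term $\nu[f^2N^2]$ cancels, leaving

$$0\le\nu\Big[f^2\sum_iX_iv_i\partial_iN\Big]+6n\mathcal D(f)+O(\log^2n)\,\nu[f^2].\tag{4.2}$$

The logarithm of $\operatorname{sech}^2$ is $2$-Lipschitz, and $B|Y_{ij}|\le1/4$. Thus $|\partial_i\bar s_j-BY_{ij}v_j|\le8B^2Y_{ij}^2$. Writing $x_i=v_iX_i$, we obtain

$$\sum_iX_iv_i\partial_iN\le n\chi-Bx^{\mathsf T}Yx+8B^2\sum_{i,j}v_iY_{ij}^2 .$$

Now $\langle x,X\rangle=n\chi$, $\|x\|_2^2\le n\chi$ and $\lambda'\ge0$. By (1.3) and (1.6),

$$x^{\mathsf T}Yx\ge n\big(\lambda\chi^2-C_0\chi-e^{-d/3}\big)-O(1).$$

Since $\sum_jY_{ij}^2\le(\deg i)/d+d/n$, Lemma 1.4 also gives $\sum_{i,j}v_iY_{ij}^2\le n(2\chi+e^{-d/3})+O(1)$. For suitable $C_1$ and large $n$, (4.2) becomes

$$\nu\big[f^2\big(\chi^2-\omega\chi-\omega e^{-d/3}\big)\big]\le\frac6{B\lambda}\mathcal D(f).$$

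Finally, $e^{-d/3}\le1/\lambda\le\omega$ and $\chi^2-\omega\chi-\omega^2\ge(\chi^2-3\omega^2)/2$. □

### 4.2 Localization near the planted labels

Call $I(s)=\{i:g_i(s)\le-\lambda/8\}$ the *unstable set* of $s$. Suppose $s=X^D$ with $|D|\le n/4$. For $i\in D$, (1.3) gives

$$g_i(s)\le-X_i(WX)_i+2|(WX_D)_i|-\lambda/2+1.$$

Hence, for large $\lambda$,

$$i\in D\setminus\mathcal A,\quad|(WX_D)_i|\le\lambda/10\quad\Longrightarrow\quad i\in I(s).\tag{4.3}$$

**Proposition 4.3.** *Put $r=e^{-c_1\beta\kappa/2}$. There is $K$ independent of $n$ such that, with high probability, every $f$ satisfies*

$$\nu\big[f^2\mathbf 1\{d_\pm(s,X)\ge2rn\}\big]\le K\big(\mathcal D(f)+\nu[f^2]/n\big).$$

*Proof.* Take $\zeta=\varepsilon\gamma_*/2$ and let $\delta$ be given by Proposition 2.3. Define

$$\Gamma=\gamma_*+\zeta+\frac{\log(24/\delta)}{2B},\qquad\chi_0=\frac\delta2e^{-2B\Gamma}=\frac{\delta^2}{48}e^{-2B(\gamma_*+\zeta)}.$$

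We claim that every $s$ with $d_\pm(s,X)\ge rn$ lies in one of the sets

$$\{u_\Gamma\ge\delta/2\},\qquad\{\chi\ge\chi_0\},\qquad\{u_{\lambda/8}\ge r/2\}.\tag{4.4}$$

If $|m(s)|\le1/2$, then at least $\delta n$ sites have margin at most $\Gamma$. Either half of them have margin at most $-\Gamma$, or half have $|g_i|\le\Gamma$ and hence $v_i\ge e^{-2B\Gamma}$. This gives one of the first two sets.

Otherwise, after a global sign change, $s=X^D$ with $rn\le|D|\le n/4$. Lemma 1.4 gives $|\mathcal A|\le|D|/4$. By (1.6), the number of $i\in D$ with $|(WX_D)_i|>\lambda/10$ is at most

$$\frac{10}\lambda\big(C_0|D|+e^{-d/3}n\big)\le|D|/4 .$$

So (4.3) puts $s$ in the third set, and the claim follows.

Apply Lemmas 4.1 and 4.2, with Markov's inequality, to the three sets in (4.4). The resulting coefficients of $\nu[f^2]$ are

$$\frac4\delta e^{-2B\Gamma},\qquad\frac{3\omega^2}{\chi_0^2},\qquad\frac4re^{-B\lambda/4}.$$

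The first is at most $1/6$ by the choice of $\Gamma$. The third is at most $1/6$ because $B\lambda\ge\beta\kappa\ge C$.

For the second, if $B\le1$ then $\omega/\chi_0=O_\varepsilon(1/(\beta\kappa))$. If $B\ge1$, the upper bound on $\beta$ gives

$$2B(\gamma_*+\zeta)\le(1+\theta^2)(1-\varepsilon)(1+\varepsilon/2)\log\lambda\le(1-\varepsilon/3)\log\lambda,$$

so $\omega/\chi_0=O_\varepsilon(\lambda^{-\varepsilon/3}\log\lambda)$. In either case the second coefficient is at most $1/6$ for large $C$.

Every $f$ supported on $\{d_\pm(s,X)\ge rn\}$ therefore satisfies $\nu[f^2]\le\frac12\nu[f^2]+K'\mathcal D(f)$, with $K'$ independent of $n$. For general $f$, apply this to $f\varphi$, where $\varphi$ is $d_\pm(s,X)/(rn)-1$ truncated to $[0,1]$. The bound

$$\mathcal D(f\varphi)\le2\mathcal D(f)+\frac2{r^2n}\nu[f^2]$$

completes the proof. □

*Proof of Theorem 1.2(i).* Write the law of $s_t$ as $f_t^2\nu$ with $f_t\ge0$. Resampling site $i$ lowers the relative entropy by $\nu[\operatorname{Ent}(f_t^2\mid s_{-i})]$, which is at least $\nu[\operatorname{Var}(f_t\mid s_{-i})]$. By convexity, one step of $R_\beta$ lowers it by at least $\mathcal D(f_t)/n$.

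The initial relative entropy is at most $\log(1/\min\nu)=O(n)$. Hence $\sum_t\mathcal D(f_t)=O(n^2)$. Average Proposition 4.3 over $t<T$, and note that $2r\le e^{-c_1\beta\kappa/4}$. □

## 5 A Poincaré inequality without defect

We now also assume $d\le e^{c\beta\kappa}$. For a small absolute $c$ and large $C$, this gives

$$r\le d^{-10},\qquad\min\{c_1\kappa/8,\ B\lambda/32\}\ge\log(4ed)+3.\tag{5.1}$$

Put $\ell=\lceil\log n\rceil$. Constants in exponents of $n$ may depend on $a,b,\beta$.

**Lemma 5.1.** *With high probability, the following hold.*

*(i) Every set $U$ with $|U|\le4rn$ spans at most $2|U|$ edges.*

*(ii) For each $j\in[\ell,4\ell]$, there are at most $n^2(2ed)^j$ connected sets of size $j$.*

*(iii) No connected set of size $j\in[\ell,4\ell]$ has $j/4$ or more vertices in $\mathcal A$.*

*Proof.* The probability that (i) fails at size $j$ is at most

$$\Big(\frac{en}j\Big)^j\Big(\frac{edj}{2n}\Big)^{2j}=\Big(\frac{e^3d^2j}{4n}\Big)^j .$$

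These terms sum to $o(1)$ over $j\le4rn$. Counting spanning trees bounds the expected number of connected $j$-sets by $n(2ed)^j$, so Markov's inequality gives (ii).

Suppose (i) holds and $U$ violates (iii). At most $j/8$ of its vertices have more than $32$ neighbors in $U$. Thus at least $j/8$ vertices $i\in U$ satisfy the event in (1.7). Given $X$, these events are independent of each other and of the edges inside $U$. The expected number of connected $j$-sets with this property is at most $n(4ed)^je^{-c_1\kappa j/8}\le ne^{-3j}$. Summing over $j$ proves (iii). □

**Lemma 5.2.** *There is $K_2$ such that the following holds with high probability. Let $f_1,f_2$ be even, with $\nu[f_k^2]=1$ and $\mathcal D(f_k)\le n^{-K_2}$ for $k=1,2$. Draw $\sigma\sim f_1^2\nu$ and $\sigma'\sim f_2^2\nu$ independently. With probability at least $1/4-o(1)$, every component of the graph induced on $\{i:\sigma_i\ne\sigma_i'\}$ has at most $\ell$ vertices.*

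*Proof.* Let $f\in\{f_1,f_2\}$, and fix a set $U$ with $|U|\le4\ell$. If $U\subseteq I(s)$, then (1.5) and Lemma 5.1(i) give

$$H(s^{U'})-H(s)\ge\lambda|U'|/8\qquad\text{for every }U'\subseteq U .$$

Flip the sites of $U$ in increasing order. Every state on this path has mass at least $\nu(s)$. Applying Cauchy–Schwarz along the path and summing as in Lemma 4.1 gives

$$\nu\big[f^2\mathbf 1\{U\subseteq I(s)\}\big]\le2e^{-B\lambda|U|/8}+8|U|\mathcal D(f).$$

Consider the event that some connected set of size $j\in[\ell,4\ell]$ has at least $j/4$ unstable sites. By Lemma 5.1(ii) and (5.1), its probability under $f^2\nu$ is at most

$$\sum_{j=\ell}^{4\ell}n^2(4ed)^j\big(2e^{-B\lambda j/32}+32\ell\,n^{-K_2}\big)=o(1),$$

provided $K_2$ is large.

By Proposition 4.3 and evenness, with probability at least $1/4-o(1)$ we have $\sigma=X^D$ and $\sigma'=X^{D'}$ with $|D|,|D'|\le2rn$, and neither labeling lies in the event just considered. Assume this, and suppose a component $U$ of $G[D\cup D']$ has more than $\ell$ vertices.

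By Lemma 5.1(i), at least nine tenths of the vertices of $U$ have at most $40$ neighbors in $D\cup D'$. At such a vertex, $|(WX_D)_i|$ and $|(WX_{D'})_i|$ are at most $40/\sqrt d+4r\sqrt d\le\lambda/10$. By (4.3), the vertex belongs to $\mathcal A\cup I(\sigma)\cup I(\sigma')$.

Split the edges of a spanning tree of $U$ into subtrees having between $\ell$ and $3\ell$ edges. To do so, repeatedly detach a subtree with between $\ell$ and $2\ell$ edges, keeping the remainder connected, until at most $3\ell$ edges remain. The vertex counts of the pieces sum to at most $(1+1/\ell)|U|$. Some piece therefore has at least three quarters of its vertices in $\mathcal A\cup I(\sigma)\cup I(\sigma')$, and at least a quarter in one of these three sets. Each possibility has been excluded.

The lemma follows because the disagreement set is contained in $D\cup D'$. □

Exchanging a whole component between $\sigma$ and $\sigma'$ preserves their total edge energy, but it changes the nonedge term. The next lemma controls that change.

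**Lemma 5.3.** *Let $\xi_1,\dots,\xi_k$ have sum $\Delta$, and suppose $\sum_j\xi_j^2\le V$ with $V>0$. Reverse their signs one at a time, in uniformly random order. With probability at least $1/2$, the square of the total never exceeds $\Delta^2+C_2V$, where $C_2$ is absolute.*

*Proof.* Assume $\Delta\ge0$. Take independent uniform times $T_j\in[0,1]$ and put $P_t=\sum_j\xi_j\mathbf 1\{T_j\le t\}$. The process $M_t=(P_t-t\Delta)/(1-t)$ is a martingale, and $\frac{d}{dt}\mathbb EM_t^2\le4V$ for $t\le1/2$.

Put $y=32V/(\Delta+\sqrt V)$. The Hájek–Rényi inequality for martingales [BM61] gives

$$\mathbb P\{\exists\,t\le1/2:|M_t|>t\Delta+y\}\le\int_0^{1/2}\frac{4V\,dt}{(t\Delta+y)^2}=\frac{4V}{y(\Delta+2y)}\le\frac14 .$$

Outside this event, $-y\le P_t\le\Delta+y$ for all $t\le1/2$. Reversing time gives the same bounds for $t\ge1/2$, outside a second event of probability at most $1/4$.

The running total $\Delta-2P_t$ then has absolute value at most $\Delta+2y$. Finally, $y\Delta\le32V$ and $y^2\le32^2V$. □

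*Proof of Theorem 1.2(ii).* Let $e_n$ be the minimum of $\mathcal D(f)/\operatorname{Var}_\nu f$ over nonconstant even functions. Take a mean-zero minimizer, and let $f_1,f_2$ be its positive and negative parts, normalized in $L^2(\nu)$. They are even and have disjoint supports. Testing the eigenvalue equation against each part gives $\mathcal D(f_k)\le e_n$. We may assume $e_n\le n^{-K_2}$, so that Lemma 5.2 applies.

Put $\Pi(\sigma,\sigma')=f_1(\sigma)f_2(\sigma')$. Whenever $\Pi(\sigma,\sigma')\ne0$, we have $\Pi(\sigma',\sigma)=0$. We join these two pairs by a path.

Assign independent uniform times to all vertices. Order the disagreement components by the times of their least vertices, and order the sites within each component by index. Exchange the two spins at one site after another. The disagreement set is constant along the path. For fixed times, the pair reached after $k$ exchanges therefore determines the initial pair, given $k$.

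Write a pair on the path as $(y+x,y-x)$. The vector $y$ does not change, and

$$H(y+x)+H(y-x)=y^{\mathsf T}Yy+d^{-1/2}\Big(x^{\mathsf T}Ax-q_n\Big(\sum_ix_i\Big)^2+q_n\|x\|_2^2\Big).$$

Suppose all disagreement components have at most $\ell$ vertices. Only the component being processed changes $x^{\mathsf T}Ax$ from its initial value, and by Lemma 5.1(i) the change is at most $8\ell$.

Apply Lemma 5.3 to the component sums of $x$, with $V=\ell n$. With probability at least $1/2$, the quantity $(\sum_ix_i)^2$ never rises more than $O(\ell n)$ above its initial value. This remains true partway through a component, where the sum moves by at most $2\ell$. Since $q_n\le d/n$, every pair on such a path has $\nu\otimes\nu$ mass at least $n^{-O(1)}\nu(\sigma)\nu(\sigma')$.

By Lemma 5.2 and averaging, we can fix the times so that the initial pairs with this last property have mass at least $1/9$ under $\Pi^2\,\nu\otimes\nu$. Cauchy–Schwarz along the paths, together with the injectivity noted above, yields

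$$\frac19\le n^{O(1)}\sum_i\sum_{\sigma,\sigma'}\nu(\sigma)\nu(\sigma')\big(\Pi(\sigma,\sigma')-\Pi(\sigma^i,\sigma'^{\,i})\big)^2 .$$

All degrees are at most $\log n$, so one flip changes $\nu$ by a factor of at most $n^{O(1)}$. Passing through the intermediate pair $(\sigma^i,\sigma')$ bounds the right side by

$$n^{O(1)}\big(\mathcal D(f_1)+\mathcal D(f_2)\big)\le n^{O(1)}e_n .$$

Thus $e_n\ge n^{-O(1)}$.

The kernel $R_\beta$ is reversible and positive semidefinite, and it annihilates odd functions. Its spectral gap is therefore $e_n/n$. Since $\log(1/\min\nu)=O(n)$, the mixing bound follows from the standard spectral estimate [LP17, Chapter 12]. □

## A An attainable margin

We use the second-moment method of [MSS24, DGZ23], at a margin small enough for every estimate to be checked by hand. Let $\phi$ be the standard normal density, and put

$$\Phi_0=\Phi(1/2)=0.69146\ldots,\qquad\Lambda=\phi(1/2)/\Phi_0=0.50916\ldots$$

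**Lemma A.1.** *The margin $\gamma_0=\Lambda-1/2>0.009$ is attainable for the Gaussian ensemble.*

*Proof.* Give $Z$ independent $N(0,2/n)$ diagonal entries. This does not affect attainability. Let $\mathcal N$ count the labelings with $s_i(Zs)_i\ge\gamma_0$ for all $i$. We will prove

$$\mathbb E\mathcal N^2\le e^{o(n)}(\mathbb E\mathcal N)^2 .$$

The minimum in the definition of attainability then vanishes with probability at least $e^{-o(n)}$. It is an $O(n^{-1/2})$-Lipschitz function of standard Gaussian variables, so Gaussian concentration shows that it tends to zero.

*The two moments.* Let $P_q(x)$ be the probability that two standard normal variables of correlation $q$ are both at most $x$. Define

$$h_q(y)=-\frac{y^2}2+\frac{1+q}2\log P_q(y-\gamma_0),\qquad F(q)=\sup_yh_q(y).$$

By Prékopa's theorem, $h_q''\le-1$. Also $h_0'(\Lambda)=0$. The representation of margins used in Proposition 2.3 gives

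$$\mathbb E\mathcal N=e^{n(\log2+F(0))+o(n)},\qquad\log2+F(0)=\log(2\Phi_0)-\Lambda^2/2>0 .$$

Consider two labelings that agree on a set $I_+$ and disagree on $I_-$, where $n_\pm=|I_\pm|=(1\pm q)n/2$. Pairs with $\min n_\pm<\sqrt n$ contribute at most $e^{o(n)}\mathbb E\mathcal N$ to the second moment and may be ignored.

By sign symmetry, take the first labeling to be $\mathbf 1$. The two margins at $i$ are $x_i\pm y_i$, where $x_i$ sums row $i$ over its own block and $y_i$ sums it over the other block. The vectors $x$ and $y$ are independent. On $I_\pm$, the vector $x$ consists of independent $N(0,n_\pm/n)$ variables plus a common $N(0,1/n)$ variable.

Let $D$ be diagonal with entries $n_\mp/n$ on $I_\pm$. Let $u_\pm$ be the indicator vectors of $I_\pm$, normalized to unit length. Then

$$\operatorname{Cov}(y)=D+w_+w_+^{\mathsf T}-w_-w_-^{\mathsf T},\qquad w_\pm=D^{1/2}(u_+\pm u_-)/\sqrt2 .$$

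Add to $y$ an independent standard normal multiple of $w_-$. With probability at least $1/2$, no coordinate moves by more than $n^{-1/4}$. The new covariance dominates $D$. Given $x$, the constraints on $y$ define a symmetric convex set, so by Anderson's inequality replacing this covariance by $D$ can only increase their probability.

Now integrate over the two common variables. The shift by $n^{-1/4}$ costs a factor $e^{o(n)}$. The probability that both labelings are counted is therefore at most $e^{n(F(q)+F(-q))+o(n)}$, uniformly in $q$.

The number of pairs with overlap $q$ is at most $4^n\exp\{-n\sum_{k\ge1}q^{2k}/(2k(2k-1))\}$. It remains to prove

$$F(q)+F(-q)-2F(0)\le\frac{q^2}2+\frac{q^4}{12}+\frac{q^6}{30}\qquad(0\le q<1).\tag{A.1}$$

*Proof of (A.1).* Strong concavity gives $F(q)\le h_q(\Lambda)+h_q'(\Lambda)^2/2$. By Mehler's formula,

$$V_q:=P_q(1/2)/\Phi_0^2=1+\sum_{k\ge1}b_kq^k,$$

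where $b_k\ge0$, $b_1=\Lambda^2$, $b_2=\Lambda^2/8$, and $\sum_kb_k=1/\Phi_0-1<0.447$. Using $\log V\le V-1$, we obtain

$$h_q(\Lambda)+h_{-q}(\Lambda)-2h_0(\Lambda)\le(b_1+b_2)q^2+q^4\sum_{k\ge3}b_k\le0.292\,q^2+0.155\,q^4 .$$

For $-1<q<1$, differentiation gives

$$h_q'(\Lambda)=\Lambda\Big(\frac{U_q}{V_q}-1\Big),\qquad U_q=\frac{(1+q)\Phi(k_q/2)}{\Phi_0},\qquad k_q=\sqrt{\frac{1-q}{1+q}}.$$

The function $\Phi$ is concave on $[0,\infty)$, and $(1+q)(k_q-1)\le-q$. Its tangent at $1/2$ therefore gives $U_q\le1+(1-\Lambda/2)q$.

For $q\ge0$, the chord of $\Phi$ over $[0,1/2]$ and the bound $(1+q)(1-k_q)\le2q$ give $U_q\ge1+(1/\Phi_0-1)q\ge V_q$. Also $U_q\le1+3q/4$ and $V_q\ge1+q/4$. Hence $0\le h_q'(\Lambda)\le\Lambda q/2$.

For $q<0$, we have $k_q\ge1$, and Slepian's inequality gives $V_q\le1$. Thus

$$1-|q|\le U_q\le1-0.74|q|\le1-0.447|q|\le V_q\le1,$$

and $|h_q'(\Lambda)|\le\Lambda|q|$.

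The two derivative terms together contribute at most $5\Lambda^2q^2/8\le0.163\,q^2$. The left side of (A.1) is therefore at most $0.455\,q^2+0.155\,q^4$. This proves (A.1), since the quadratic $0.045-0.072x+x^2/30$ has no real root. □
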